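# THE COST OF MINIMIZING QUASICONVEX AUXILIARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

An auxiliary function $H(f^1(x),\dots,f^m(x))$ is minimized on a compact convex set of diameter $D$. The functions $f^i$ are convex and have $L$-Lipschitz derivatives of order $p$. The known outer function $H$ is nondecreasing and quasiconvex, and is otherwise arbitrary. An error $\varepsilon$ is allowed in each $f^i$, and $\kappa=LD^{p+1}/\varepsilon$. It is proved that $O((\kappa\ln^p\kappa)^{2/(3p+1)})$ evaluations of the $f^i$ and their first $p$ derivatives suffice, with a constant depending only on $p$. Other computations are not counted. In the worst case over $H$, $m$, the set and its dimension, this order is optimal for deterministic methods that evaluate the functions on the given set. For gradient methods the exact order is therefore $\sqrt{\kappa\ln\kappa}$.

## 1. Basic definitions

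We study the problem

$$\min_{x\in P}R(x),\qquad R(x)=H(F(x)),\qquad F(x)=[f^1(x),\dots,f^m(x)]. \tag{1.1}$$

Here $P$ is a nonempty compact convex set of diameter at most $D$ in the Euclidean space $\mathbb E^n$. Vector inequalities are understood coordinatewise, and $\mathbf 1$ is the vector of ones. Fix an integer $p\ge1$.

**Condition A.** Each $f^i$ is convex and $p$ times differentiable in a neighbourhood of $P$. Its $p$-th derivative is Lipschitz on $P$ with constant $L$ in the operator norm.

**Condition B.** The function $H$ maps $\mathbb E^m$ into a totally ordered set, such as the extended real line. It is nondecreasing, and all the sets $\{u: H(u)\le t\}$ are convex.

The motivation is the theory of exact auxiliary functions of Yevtushenko and Zhadan [1], which extends the exact penalties of [2, 3]. There, the minimization of $f$ subject to $g\le0$ is replaced by one minimization of a function $H_0(A(f(x),y),B(g(x)))$ with the same solutions. The function $H_0$ is nondecreasing, and the quasiconvex case is singled out as one in which exactness is easy to verify. In that case Condition B holds whenever $A(\cdot,y)$ and $B$ are convex and nondecreasing.

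The usefulness of this reduction depends on what the one remaining minimization costs, a question not treated in [1]. Even for smooth convex data, the auxiliary function may be nonsmooth, nonconvex and arbitrarily steep.

A bound valid for all $H$ cannot measure the error in the values of $H$, because Condition B survives any increasing change of scale. We measure it in the data instead.

**Definition 1.** *A point $x\in P$ is an $\varepsilon$-minimizer of problem* (1.1) *if*

$$H(F(x)-\varepsilon\mathbf 1)\le H(F(u))\qquad\forall u\in P. \tag{1.2}$$

For $m=1$ and $H(u)=u$ this is the usual definition. If $H$ is real-valued and $H(u+s\mathbf 1)\le H(u)+\Gamma s$ for $s\ge0$, then (1.2) gives $R(x)\le\inf_P R+\Gamma\varepsilon$. If $H$ is lower semicontinuous, then every limit point of $\varepsilon$-minimizers as $\varepsilon\to0$ minimizes $R$. When $R$ is an exact auxiliary function, such a point solves the original constrained problem.

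A method is given $P,H,L,D,\varepsilon$. A *call* at a point of $P$ returns the values of all the $f^i$ and their derivatives up to order $p$. As in [4], only calls are counted. Put $\kappa=LD^{p+1}/\varepsilon$.

For one convex function the optimal number of calls has order $\kappa^{2/(3p+1)}$; see [4, 5] for $p=1$ and [6–9] for higher orders. Accelerated methods for convex outer functions are given in [5, 10], and in the general setting of [10] the constants depend on $H$. For smooth convex constraints, the order $\varepsilon^{-1/2}$ is attained with a constant depending on the Lagrange multipliers [11], or with an extra logarithmic factor from a search for the optimal value [12, 13].

Two general approaches are available for quasiconvex $H$. Subgradient methods [14] give the order $\varepsilon^{-2}$ and make no use of smoothness. Bisection on the value of $H$ [15, Section 4.2.5] permits acceleration, but the cost is multiplied by the number of bisections. For general $H$, the discretization of Section 2 bounds this number only by $O(m\ln(2+G/\varepsilon))$, where $G$ bounds the ranges of the $f^i$. We know of no earlier accelerated bound that is independent of $H$ and $m$.

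We prove that, under Conditions A and B, the worst-case number of calls for deterministic methods has the exact order

$$(\kappa\ln^p\kappa)^{2/(3p+1)}. \tag{1.3}$$

The upper bound (Theorem 1) holds for every $H$, $m$ and $n$. It needs no continuity of $H$, no saddle point and no bound on the gradients. The lower bound (Theorem 3) holds for large $\kappa$ and suitable $P$ and $H$ with $m,n\le\kappa$. Thus the whole class is harder than a single smooth convex function, but only by the factor $(\ln\kappa)^{2p/(3p+1)}$.

Several ingredients come from earlier work. The functions (2.1) are the scalarization of [16]. Lemma 2 adapts acceleration with a ball oracle [6, 17] and, for $p=1$, is close to the level step of [12]. Rechecking the ends of a search interval is familiar from noisy binary search [18]. The lower bound uses a resisting oracle and local smoothing [4, 19], with a kernel supported on a cube as in [20]. The main new ingredients are Lemma 3, a search whose cost does not depend on the number of levels searched, and the recursive strategy of Lemma 5.

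## 2. Convex auxiliary functions for the levels

By scaling we take $L=D=1$, so that $\varepsilon=1/\kappa$.

One call gives Taylor polynomials that differ from the $f^i$ by at most $1/2$ on $P$. It therefore gives a box containing $F(P)$. Round each point of the box down to the lattice $(\varepsilon/2)\mathbb Z^m$, and let $\mathcal G$ be the resulting finite set.

Let $t_1<\dots<t_S$ be the values of $H$ on $\mathcal G$. We call the indices $1,\dots,S$ *levels*. Put

$$C_j=\operatorname{conv}\{c\in\mathcal G: H(c)\le t_j\}-\mathbb E^m_+ .$$

By Condition B, $H\le t_j$ on $C_j$. Define

$$B_j(u)=\min\{s: u-(s+\varepsilon/2)\mathbf 1\in C_j\},\qquad R_j(x)=B_j(F(x)), \tag{2.1}$$

$$X_j=\{x\in P: R_j(x)\le0\}.$$

Each $B_j$ is finite, convex and nondecreasing, and $B_j(u+s\mathbf 1)=B_j(u)+s$. Hence its subgradients are nonnegative vectors whose coordinates sum to one, and $R_j$ is convex. Moreover, $R_1\ge\dots\ge R_S$ and $X_1\subseteq\dots\subseteq X_S$.

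**Lemma 1.** *We have $X_S=P$. Let $j_*$ be the least level with $X_{j_*}\ne\emptyset$. If $j\le j_*$, $x\in P$ and $R_j(x)\le\varepsilon/2$, then $x$ is an $\varepsilon$-minimizer. The first call determines a level $j\le j_*$ and a point $x\in P$ with $R_j(x)\le1$.*

**Proof.** Take $u\in P$, round $F(u)$ down to $c\in\mathcal G$, and let $H(c)=t_l$. Then $u\in X_l$ and $t_l\le H(F(u))$. Thus $X_S=P$, and $t_{j_*}\le H(F(u))$ for all $u\in P$. If $R_j(x)\le\varepsilon/2$, then $F(x)-\varepsilon\mathbf 1\in C_j$. For $j\le j_*$ this gives (1.2).

Now let $\mathcal T$ be the vector of Taylor polynomials from the first call. We have $|B_j(\mathcal T(x))-R_j(x)|\le1/2$ on $P$. Take the least $j$ with $\min_P B_j(\mathcal T(x))\le1/2$, together with a minimizer $x$. □

The level $j_*$ is unknown, and we shall not need to identify it. It suffices to halve repeatedly a bound $R_j(x)\le\omega$ while keeping $j\le j_*$.

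Fix $\omega\in(0,1]$ and positive integers $M,N$ such that

$$N\ge2M,\qquad 20M^p(2/N)^{(3p+1)/2}\le\omega. \tag{2.2}$$

**Definition 2.** *Let $a,d\ge0$ be integers. A point $x\in P$ is a value certificate of rank $a$ for level $j$ if*

$$R_j(x)\le\omega\Bigl(1-\frac{\min\{a,N\}}{2N}\Bigr). \tag{2.3}$$

*A point $z\in P$ is a distance certificate of rank $d$ for level $j$ if*

$$\|z-u\|^2\le1-2d/N\qquad\forall u\in X_j. \tag{2.4}$$

A value certificate remains valid for all higher levels, and a distance certificate for all lower levels. The rank of either may be lowered. Every point of $P$ is a distance certificate of rank zero. Value rank $N$ means that $R_j(x)\le\omega/2$, and distance rank $N$ means that $X_j=\emptyset$.

**Lemma 2.** *Let $x$ and $z$ be value and distance certificates of ranks $a$ and $d$ for level $j$. Let $r,s$ be positive integers with $rs\le M$, and put*

$$\theta=2r/N,\qquad y=(1-\theta)x+\theta z.$$

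*A call at $y$ determines which of the following two outcomes occurs:*

(V) *we obtain a value certificate of rank $a+r$ for level $j$;*

(D) *one further call gives a distance certificate of rank $d+s$ for level $j$.*

**Proof.** Put $\Delta=(2s/N)^{1/2}$ and $\rho=\theta\Delta$. Since $r^ps^{(p+1)/2}\le M^p$, conditions (2.2) give

$$\theta\le1,\qquad 20\rho^{p+1}\le\theta\omega. \tag{2.5}$$

Let $\hat f^i(v)$ be the Taylor polynomial of $f^i$ of degree $p$ at $y$, plus $\rho^{p-1}\|v-y\|^2/2$. By Taylor's formula, on the set $P_\rho=\{v\in P:\|v-y\|\le\rho\}$ the function $\hat f^i$ is convex and satisfies

$$0\le\hat f^i-f^i\le\rho^{p+1},\qquad\|\nabla\hat f^i-\nabla f^i\|\le2\rho^p. \tag{2.6}$$

Let $v$ minimize $B_j(\hat F(\cdot))$ on $P_\rho$. Denote the right-hand side of (2.3) by $U$, so that $U\ge\omega/2$. If

$$B_j(\hat F(v))\le U-\theta\omega/4, \tag{2.7}$$

then $R_j(v)\le U-r\omega/(2N)$, and $v$ gives outcome (V).

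Suppose that (2.7) fails. The optimality conditions at $v$ provide $w\in\partial B_j(\hat F(v))$, an outward normal $\eta$ to $P$ at $v$, and $\mu\ge0$ such that

$$\sum_iw^i\nabla\hat f^i(v)+\eta+\mu(v-y)=0.$$

Here $\mu=0$ unless $\|v-y\|=\rho$. Make a call at $v$ and put $\xi=\sum_iw^i\nabla f^i(v)+\eta$. By (2.6), $\|\xi+\mu(v-y)\|\le2\rho^p$. Consequently $\|\xi\|\le\mu\rho+2\rho^p$, and

$$\langle\xi,y-v\rangle\ge\mu\rho^2-2\rho^{p+1}\ge\rho\|\xi\|-4\rho^{p+1}. \tag{2.8}$$

Take $u\in X_j$ and put $u_\theta=(1-\theta)x+\theta u$. Convexity gives

$$R_j(u_\theta)\le(1-\theta)U\le U-\theta\omega/2.$$

On the other hand, the subgradient inequality for $B_j$, the convexity of the $f^i$ and (2.6) give

$$R_j(u_\theta)\ge B_j(\hat F(v))-\rho^{p+1}+\langle\xi,u_\theta-v\rangle .$$

Since (2.7) fails, it follows that $\langle\xi,v-u_\theta\rangle>\theta\omega/4-\rho^{p+1}$. Add (2.8), and use (2.5) and the identity $y-u_\theta=\theta(z-u)$. The result is

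$$\langle\xi,z-u\rangle>\Delta\|\xi\|\qquad\forall u\in X_j.$$

If $\xi=0$, then $X_j$ is empty and $z$ has every distance rank. Otherwise let $z'$ be the projection of $z-\Delta\xi/\|\xi\|$ onto $P$. Then $\|z'-u\|^2\le\|z-u\|^2-\Delta^2$ for all $u\in X_j$, which is outcome (D). □

The point $y$ does not depend on $j$. One call therefore determines the outcome at all levels for which $x$ and $z$ are certificates.

## 3. Search among the levels

A *move* at a level applies Lemma 2 twice to the same certificates, with $(r,s)=(M,1)$ and $(r,s)=(1,M)$. It costs at most four calls. If the first application has outcome (V), we retain its certificate. Otherwise, if the second has outcome (D), we retain that certificate. In the remaining case we retain both. The ranks $(a,d)$ become, respectively,

$$(a+M,d),\qquad(a,d+M),\qquad(a+1,d+1).$$

Moves of the third kind are called *diagonal*.

A *test of height $h$* repeats moves at one level until one of the two ranks has increased by at least $h$. It contains at most $h$ diagonal moves and at most $2h/M+1$ other moves.

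A *bracket* $[i,j]$ *with floor* $(a,d)$ consists of levels $i<j$, a value certificate of rank $a$ for $i$, and a distance certificate of rank $d$ for $j$. Both certificates are valid at every level between $i$ and $j$. The bracket is *short* if $j=i+1$.

**Lemma 3.** *Let $M=64K$ with $K$ a positive integer, and let $0\le k\le K$. There is a procedure that transforms a bracket $[i,j]$ with floor $(a,d)$ into a bracket $[i',j']\subseteq[i,j]$ with floor $(a',d')\ge(a,d)$. With the gain $\gamma=a'+d'-a-d$, it has the following properties.*

(a) *The new bracket is short, or $\gamma\ge2^k$.*

(b) *If $j'<j$, a value certificate of rank $a+4\cdot2^k$ is obtained for $j'$. If $i'>i$, a distance certificate of rank $d+4\cdot2^k$ is obtained for $i'$.*

(c) *The cost is at most $\min\{88\cdot2^k,\ c_k\gamma+b_k\}$ moves, where*

$$b_0=1,\quad b_{k+1}=b_k+2+32\cdot2^k/M,\qquad c_0=23,\quad c_{k+1}=c_k+b_{k+1}/2^k.$$

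**Proof.** We have $b_{k+1}/2^k\le(3+2k)2^{-k}+1/K$. Summation gives $23\le c_k\le34$ for $k\le K$.

Let $k=0$. Apply Lemma 2 with $r=s=4$ to the two certificates of the bracket. One call labels every interior level (V) or (D). Formally label $i$ by (D) and $j$ by (V). There are then adjacent levels $i'$ and $j'=i'+1$ labelled (D) and (V), and bisection finds such a pair without further calls. If $i'>i$, make the additional call for level $i'$. Keep the old floor and count the whole operation as one move. Properties (a)–(c) hold.

Assume that the procedure of index $k<K$ is available, and put $h=2^k$. A *round* begins by applying it to $[i,j]$. Let the result be $[i',j']$, with floor $(a',d')$ and gain $\gamma'$. Then up to two tests of height $8h$ are made. Denote their numbers of diagonal moves by $q_1$ and $q_2$, taken as zero for an omitted test.

1. If $j'<j$, test level $j'$, starting from the ranks $(a+4h,d')$. If the distance rank increases by at least $8h$, the round ends with the bracket $[j',j]$ and floor $(a+4h+q_1,\ d)$.

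2. If the round has not ended and $i'>i$, test level $i'$, starting from the ranks $(a',\ d+\max\{4h,q_1\})$. This distance rank is available by (b) and because level $j'$ now has distance rank at least $d'+q_1$. If the value rank increases by at least $8h$, the round ends with the bracket $[i,i']$ and floor $(a,\ d+\max\{4h,q_1\}+q_2)$.

3. If the round has still not ended, it ends with the bracket $[i',j']$ and floor $(a'+q_2,\ d'+q_1)$.

In all three cases, a new upper end has value rank at least $a+8h$, and a new lower end has distance rank at least $d+8h$. Also, either the resulting bracket is short or the gain $\bar\gamma$ of the round is at least $h$.

The two tests contain at most $32h/M+2$ nondiagonal moves. In cases 1 and 2, the rest of the cost is at most $88h+q_1+q_2\le23\bar\gamma$. In case 3 it is at most $c_k\gamma'+b_k+q_1+q_2\le c_k\bar\gamma+b_k$. Since also $q_1,q_2\le8h$, a round costs at most

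$$\min\{107h,\ c_k\bar\gamma+b_{k+1}\}. \tag{3.1}$$

The procedure of index $k+1$ performs one round. If the resulting bracket is not short and the gain is less than $2h$, it performs a second round on that bracket. Property (a) follows. So does (b), since floors never decrease.

If there is only one round, (c) follows from (3.1). If there are two, the first has gain $\gamma_1\in[h,2h)$ and costs at most

$$c_k\gamma_1+b_{k+1}\le c_{k+1}\gamma_1\le68h.$$

Adding (3.1) for the second round gives the two bounds $175h\le88\cdot2^{k+1}$ and $c_{k+1}\gamma+b_{k+1}$. □

Below, $C(p)$ denotes constants depending only on $p$. The next lemma is stated in the original units.

**Lemma 4.** *Suppose that $j_0\le j_*$, $x_0\in P$, $R_{j_0}(x_0)\le\omega$ and $\kappa_0=LD^{p+1}/\omega\ge1$. Then*

$$C(p)\bigl(\kappa_0\ln^p(3\kappa_0)\bigr)^{2/(3p+1)} \tag{3.2}$$

*calls suffice to find $j_1\le j_*$ and $x_1\in P$ with $R_{j_1}(x_1)\le\omega/2$.*

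**Proof.** Scale so that $L=D=1$. Let $K$ be the least positive integer for which $M=64K$ and $N=2^{K-1}$ satisfy (2.2). By minimality, either $N$ is bounded by an absolute constant, or

$$(N/4)^{(3p+1)/2}<20(64K)^p\kappa_0.$$

Hence $K\le C(p)\ln(3\kappa_0)$, and $N$ is bounded by (3.2).

The point $x_0$ is a certificate of both kinds, of rank zero, for level $j_0$. Test this level with height $N$. If the value rank reaches $N$, we are done. Otherwise $X_{j_0}=\emptyset$, and so $j_0<S$.

Apply Lemma 3 with $k=K$ to $[j_0,S]$ with floor $(0,0)$. By (b), or by the preliminary test if $i'=j_0$, we have $X_{i'}=\emptyset$. By (b), or because $X_S=P$ if $j'=S$, we have a point with $R_{j'}\le\omega/2$.

By (a), the bracket is short, or $d'\ge N$, or $a'\ge N$. In the first two cases $j'\le j_*$, and we take $j_1=j'$. In the third we take $j_1=i'$ with its value certificate. The total cost is $O(N)$ calls. □

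**Theorem 1.** *Let Conditions A and B hold, and let $\kappa\ge3$. A deterministic method finds an $\varepsilon$-minimizer of problem* (1.1) *in at most*

$$C(p)(\kappa\ln^p\kappa)^{2/(3p+1)}$$

*calls.*

**Proof.** Lemma 1 provides the hypothesis of Lemma 4 with $\omega=LD^{p+1}$. Apply Lemma 4 until $\omega\le\varepsilon/2$. The numbers $\kappa_0$ are successive powers of two below $2\kappa$, so the sum of the bounds (3.2) has the stated order. By Lemma 1, the last point is an $\varepsilon$-minimizer. □

Strong convexity of the data gives linear convergence, again independently of $H$.

**Theorem 2.** *Let Conditions A and B hold with $p=1$, and let $\kappa\ge3$. Suppose that every $f^i$ is strongly convex on $P$ with a known modulus $\mu\in(0,L]$, and put $Q=L/\mu$. Then an $\varepsilon$-minimizer can be found in $O(\sqrt{Q\ln(2Q)}\,\ln\kappa)$ calls.*

**Proof.** The function

$$R_j(x)-\mu\|x\|^2/2=B_j\bigl(F(x)-\mathbf 1\,\mu\|x\|^2/2\bigr)$$

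is convex, so each $R_j$ is $\mu$-strongly convex. Before each application of Lemma 4 we have $R_{j_*}(x_0)\le\omega$.

We claim that $X_{j_*}$ meets the ball of radius $r=(2\omega/\mu)^{1/2}$ about $x_0$. Suppose that $u\in X_{j_*}$ lies outside this ball, and put $\tau=r^2/\|u-x_0\|^2<1$. The point $x_0+\tau(u-x_0)$ lies in the ball, and the value of $R_{j_*}$ there is at most

$$(1-\tau)\omega-\tau(1-\tau)\mu\|u-x_0\|^2/2=0.$$

We may therefore apply Lemma 4 on the intersection of $P$ with this ball, without changing $j_*$. Taking $2r$ as the diameter gives $\kappa_0=8Q$. There are $O(\ln\kappa)$ applications. □

The following problems are covered by Theorem 1 whenever their data satisfy Condition A.

*Exact penalties.* For $R=f+y\|g_+\|_1$ with $y>0$, the method returns a point with

$$f(x)-\varepsilon+y\|(g(x)-\varepsilon\mathbf 1)_+\|_1\le\min_PR.$$

The bound on the number of calls does not depend on $y$. The same bound applies to the nonlinear function $R_8$ of [1], with any convex nondecreasing penalty and any value of its parameter.

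*Generalized fractional programming.* Let $a^i\ge0$ be convex, let $b^i>0$ be concave, and put $t_*=\min_P\max_ia^i/b^i$. Take $F=[a,-b]$ and

$$H(u,v)=\inf\{t>0:\ u^i_++tv^i\le0\ \ \forall i\}.$$

An $\varepsilon$-minimizer satisfies $a^i(x)-\varepsilon\le t_*(b^i(x)+\varepsilon)$ for all $i$.

*Maximization of a probability.* If a random vector $\xi$ has a log-concave density, then $H(u)=-\Pr\{u\le\xi\}$ satisfies Condition B by [21]. We obtain a point with $\Pr\{F(x)\le\xi+\varepsilon\mathbf 1\}\ge\sup_{u\in P}\Pr\{F(u)\le\xi\}$.

*Constraints ordered by priority.* Let $-H(u)$ be the largest $l\ge0$ such that $u^1,\dots,u^l\le0$. An $\varepsilon$-minimizer satisfies, to within $\varepsilon$, the longest consistent initial segment of the list $f^1\le0,\dots,f^m\le0$. The bound does not depend on the length of the list.

## 4. The lower bound

In the usual lower bound each call reveals an affine function, and later functions are concealed by lowering them. The amounts of lowering add up. We arrange that, on the part of $P$ that finally matters, their total effect is smaller by a factor of order $\ln\kappa$.

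Consider a game with $S$ levels on the orthant $\mathbb E^{S-1}_+$. For $1\le j\le S$, let $y[j]$ be the vector with coordinates $y^b=1$ for $b<j$ and $y^b=0$ for $b\ge j$. Call an affine function *admissible* if its constant term and its coefficients are nonnegative. Its *slope* is the sum of its coefficients.

A position is a pair $(V,\lambda)$, where $V$ is the minimum of finitely many admissible functions and $\lambda\in\mathbb E_+^{S-1}$. Initially $V=0$ and $\lambda=0$. The second player may increase $V$ (pointwise) and $\lambda$ at any time, but may never decrease them.

In turn $i$, the first player names $y_i\in\mathbb E_+^{S-1}$. The second answers with a weight $\nu_i>0$ and an admissible function $\ell_i$ such that

$$\ell_i\ge V,\qquad\ell_i(y_i)=V(y_i).$$

The second player must then increase $V(y_i)$ by at least $\nu_i$. These rules imply

$$\ell_l(y_i)\ge\ell_i(y_i)+\nu_i\qquad\forall l>i. \tag{4.1}$$

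Put $S_0=1$ and $S_k=S_{k-1}(S_{k-1}+1)$. Then $S_k<2^{2^k}$.

**Lemma 5.** *Let $k\ge0$ and $q\ge1$ be integers, and let $\nu>0$. Put*

$$T=k2^kq,\qquad\alpha=16\cdot2^kq\nu.$$

*In the game with $S_k$ levels, the second player can play $T$ turns and then name a level $j$ so that the following hold.*

(a) *All weights lie between $(3/4)^k\nu$ and $\nu$.*

(b) *The answers, the affine functions forming $V$, and $\langle\lambda,\cdot\rangle$ have slopes at most $9^k-1$. Over the whole play they involve at most $2^k-1$ coordinates.*

(c) *At all times $V\le\alpha+\langle\lambda,\cdot\rangle$. At the end, $\lambda^b=0$ for $b<j$.*

(d) *The set $I=\{i:\ell_i(y[j])<1\}$ satisfies $\sum_{i\in I}\nu_i^{-2}\le T\nu^{-2}$.*

**Proof.** For $k=0$ there are no turns and no coordinates, and the claim is trivial. Let $k\ge1$, and put

$$S=S_{k-1},\qquad T'=(k-1)2^{k-1}q,\qquad q'=2^kq.$$

Then $T=2T'+q'$, $q'\nu=\alpha/16$ and $\nu\le\alpha/32$. Divide the levels into $S+1$ consecutive blocks of $S$ levels each. We play two subgames of index $k-1$, and $q'$ *extra* turns of weight $\nu$.

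The first subgame has parameter $\nu$ and uses the coordinates $S,2S,\dots,(S-1)S$. Its levels are the first $S$ blocks. Its position $(V_1,\lambda_1)$ satisfies $V_1\le\alpha/2+\langle\lambda_1,\cdot\rangle$. To begin with, we maintain

$$V=\min\{a,\ V_1+\langle\mu,\cdot\rangle\},\qquad\lambda=0. \tag{4.2}$$

Initially $a=9\alpha/16$, and $\mu$ is the unit vector of coordinate $S^2$. Suppose that $y$ is named.

If $V_1(y)+\langle\mu,y\rangle<17\alpha/32$, pass $y$ to the subgame. Use its weight, and add $\langle\mu,\cdot\rangle$ to its answer. The weight is at most $\alpha/32$ and $a\ge18\alpha/32$, so $V(y)$ increases as required.

Otherwise play an extra turn. Answer with an affine function that attains the minimum in (4.2) at $y$. Then make the replacements

$$a\leftarrow a+\nu,\qquad\mu\leftarrow\mu+\frac2{q'}(\lambda_1+\mu).$$

In this situation $\langle\lambda_1+\mu,y\rangle\ge\alpha/32$. Thus both terms in (4.2) increase at $y$ by at least $\nu$.

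Continue until either all $q'$ extra turns have been played or the first subgame has ended. Throughout this period $V\le a\le5\alpha/8$.

*Case 1: the extra turns are exhausted first.* Put $V=V_1+\langle\mu,\cdot\rangle$ and $\lambda=\lambda_1+\mu$. Pass all turns to the first subgame until it ends, adding $\langle\mu,\cdot\rangle$ to its answers. Let it name block $l$, and let $\lambda'$ be the value of $\lambda$ at that moment. Since $\lambda_1$ never decreased, its final support together with coordinate $S^2$ contains the support of $\mu$. So $\lambda'$ vanishes on the coordinates below $lS$.

Play the second subgame, with parameter $\nu$, on the coordinates $(l-1)S+1,\dots,lS-1$. If its position is $(V_2,\lambda_2)$, use

$$V=\alpha/2+\langle\lambda',\cdot\rangle+V_2,\qquad\lambda=\lambda'+\lambda_2,$$

and add $\alpha/2+\langle\lambda',\cdot\rangle$ to its answers. Neither change of formula decreases $V$ or $\lambda$.

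Let $j$ be the level in block $l$ named by the second subgame. Property (c) follows from (c) for the subgames. The restriction of $y[j]$ to the coordinates of either subgame is the vector of the level named by that subgame. Since we added only nonnegative terms to their answers, the sum in (d) is at most $(2T'+q')\nu^{-2}$.

*Case 2: the first subgame ends first.* Replace $V$ by the constant $a$. Play the remaining extra turns, each time answering with this constant and increasing it by $\nu$. It reaches $5\alpha/8$.

Play the second subgame in the last block, with parameter $3\nu/4$. Use

$$V=5\alpha/8+V_2,\qquad\lambda=\lambda_2,$$

and add $5\alpha/8$ to its answers. Let $j>S^2$ be the level it names. Since $V_2\le3\alpha/8+\langle\lambda_2,\cdot\rangle$, property (c) holds.

Every turn passed to the first subgame was answered by a function containing $\langle\mu,\cdot\rangle$, and this term is at least $1$ at $y[j]$. Such turns do not belong to $I$. The sum in (d) is therefore at most $(16T'/9+q')\nu^{-2}\le T\nu^{-2}$.

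In both cases, (a) and the count of coordinates follow by induction. For the slopes, put $\sigma=9^{k-1}-1$. The quantity $\sigma+\|\mu\|_1$ starts at $9^{k-1}$, and each extra turn multiplies it by at most $1+2/q'$. It stays below $8\cdot9^{k-1}$. The second subgame adds at most $\sigma$, which gives (b). □

**Theorem 3.** *For every integer $p\ge1$ there is $c(p)>0$ with the following property. Given $L,D,\varepsilon$ with $\kappa$ sufficiently large, there are $m,n\le\kappa$, a compact convex set $P\subset\mathbb E^n$ of diameter at most $D$, and a function $H$ satisfying Condition B, such that every deterministic method finding $\varepsilon$-minimizers under Condition A makes at least*

$$c(p)(\kappa\ln^p\kappa)^{2/(3p+1)}$$

*calls for some $F$. All but one of the functions $f^i$ may be taken linear and known in advance.*

**Proof.** Choose integers $k,q\ge1$ with

$$T=k2^kq\ge C_0\,2000^k, \tag{4.3}$$

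where $C_0$ is a sufficiently large absolute constant. Put $S=S_k$ and $\nu=k/(64T)$, so that $\alpha=1/4$ in Lemma 5. We work with $D=5$ and $\varepsilon=1/4$. Other values are obtained by scaling.

*The set $P$ and the function $H$.* Put $r=2^k$, and index the coordinates of a Euclidean space by the dyadic subintervals of $\{1,\dots,2^r\}$. Let $\bar v_j$ be the indicator of the $r+1$ intervals containing $j$, divided by $\sqrt{r+1}$. Partition $\{b+1,\dots,2^r\}$ into at most $r$ dyadic intervals, and let $\bar u_b$ be their indicator, multiplied by $\sqrt{r+1}$. Then $\|\bar v_j\|=1$ and $\|\bar u_b\|\le2^{k+1}$. The product $\langle\bar u_b,\bar v_j\rangle$ is $1$ for $j>b$ and $0$ otherwise.

We use the Johnson–Lindenstrauss lemma [22] in the following form. For $0<\eta<1$, any $s$ unit vectors can be mapped linearly into dimension $O(\eta^{-2}\ln 2s)$ so that all their inner products, including the squared norms, change by at most $\eta$.

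Apply it with $\eta=18^{-k}/32$ to the vectors $\bar v_j$ and $\bar u_b/\|\bar u_b\|$, for $j\le S$ and $b<S$. Let $v_j,u_b\in\mathbb E^d$ be the images of $\bar v_j,\bar u_b$. Then

$$d=O(648^k),\qquad\|v_j\|\le2,\qquad\|u_b\|\le2^{k+2}.$$

The affine functions $y^b(t)=\langle u_b,t\rangle+9^{-k}/16$ satisfy

$$y^b(v_j)\ge1\quad(j>b),\qquad0\le y^b(v_j)\le9^{-k}/8\quad(j\le b). \tag{4.4}$$

Put $Q_j=\operatorname{conv}\{v_1,\dots,v_j\}$ and

$$P=\{[t,x]:\ t\in Q_S,\ x\in\mathbb E^{2T},\ \|x\|\le1\}.$$

The diameter of $P$ is at most $5$, and $y(t)\ge0$ on $P$. With $\Gamma=8\cdot18^k\sqrt d$, take

$$F(t,x)=[g(t,x),\ \Gamma t,\ -\Gamma t],$$

where $g$ is constructed below. Let $H(u)$ be the least $j$ such that $u\le[0,\Gamma t',-\Gamma t']$ for some $t'\in Q_j$. If there is no such $j$, put $H(u)=S+1$. Condition B holds, and (4.3) gives $m,n\le3T$.

*A smoothing kernel.* Let $\psi(s)=2p\sin^2(\pi ps)$ on $[0,1/p]$ and $\psi(s)=0$ elsewhere. This is a continuously differentiable density with $\int\psi'=0$ and $\int(\psi')^2/\psi=4\pi^2p^2$. For the product density $\psi_\otimes$ in any number of variables, the Cauchy–Schwarz inequality gives

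$$\int|\langle\nabla\psi_\otimes,h\rangle|\le2\pi p\|h\|.$$

Let $\zeta$ be the sum of $p$ independent vectors with density $\psi_\otimes$. Its coordinates are independent and lie in $[0,1]$. If $\Phi$ has Lipschitz constant $c$, then the $p$-th derivative of the expectation $\operatorname E\Phi(z+\zeta)$ has Lipschitz constant at most

$$c(2\pi p)^p. \tag{4.5}$$

To see this, place one differentiation on each of the $p$ convolution factors.

*The function $g$.* Consider a method that makes fewer than $T$ calls. Add idle calls if necessary, and treat its output as call number $T$.

When the method calls at $[t_i,x_i]$, play $y_i=y(t_i)$ against the strategy of Lemma 5. This gives $\ell_i$ and $\nu_i$. Choose a unit vector $e_i\in\mathbb E^{2T}$ orthogonal to $x_1,\dots,x_i$ and to $e_1,\dots,e_{i-1}$. Put

$$\delta=\frac{\nu}{4\cdot12^k},\qquad\beta=\frac{4\sqrt T}{\nu}.$$

Write the random vector as $\zeta=[\zeta',\zeta^1,\dots,\zeta^T]$ with $\zeta'\in\mathbb E^{S-1}$, and define

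$$\varphi_i(t,x)=1-\ell_i\bigl(y(t)+\delta\zeta'\bigr)-\frac{\nu_i}4\bigl(\beta\langle e_i,x\rangle+\zeta^i\bigr),$$

$$g_i=\operatorname E\max_{l\le i}\varphi_l,\qquad g=g_T.$$

Call $i$ is answered using $g_i$.

These answers agree with $g$. By (a) and (b) of Lemma 5, the random terms lower $\varphi_i$ by an amount between $0$ and $9^k\delta+\nu_i/4\le\nu_i/2$. At $[t_i,x_i]$, orthogonality and (4.1) therefore give

$$\varphi_i\ge1-\ell_i(y_i)-\nu_i/2,\qquad\varphi_l\le1-\ell_i(y_i)-\nu_i\quad(l>i), \tag{4.6}$$

for every value of $\zeta$. Hence $g=g_i$ in a neighbourhood of this point.

The function $g$ is convex. It has the form $\operatorname E\Phi(Z(t,x)+\zeta)$, where $Z$ is affine and $\Phi$ is a maximum of affine functions. The coordinates of $Z$ are the $\beta\langle e_i,x\rangle$ and the quotients $y^b(t)/\delta$ for the fewer than $2^k$ indices $b$ that occur in the play. The Lipschitz constant of $\Phi$ is at most $9^k\delta+\nu/4\le\nu$. By (4.3), the linear part of $Z$ has norm at most

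$$\max\{\beta,\ 2^{k/2}2^{k+2}/\delta\}\le\max\{\beta,\ 16\cdot34^k/\nu\}=\beta.$$

By (4.5), Condition A holds with the constant

$$L_0=\nu(2\pi p)^p\beta^{p+1}=C(p)\,T^{(3p+1)/2}k^{-p}. \tag{4.7}$$

*Failure of the method.* Let $j$ and $I$ be given by Lemma 5, and put

$$x_*=\sum_{i\in I}\frac4{\beta\nu_i}e_i.$$

Property (d) gives $\|x_*\|\le1$. At $[v_j,x_*]$ all the $\varphi_i$ are nonpositive. For $i\in I$ this follows from the choice of $x_*$. For $i\notin I$ it follows from $y(v_j)\ge y[j]$. Hence $g(v_j,x_*)\le0$ and $H(F(v_j,x_*))\le j$.

Suppose that the output $[t_T,x_T]$ is an $\varepsilon$-minimizer. Then $g(t_T,x_T)\le1/4$, and $\|t_T-t'\|\le\sqrt d/(4\Gamma)$ for some $t'\in Q_j$. By (4.4) and the choice of $\Gamma$,

$$y^b(t_T)\le9^{-k}/4\qquad\forall b\ge j.$$

Properties (b) and (c) now show that the final position satisfies $V(y_T)\le1/2$. The rules of the game give $V(y_T)\ge\ell_T(y_T)+\nu_T$. Therefore, by (4.6),

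$$g(t_T,x_T)\ge1-\ell_T(y_T)-\nu_T/2>1-V(y_T)\ge1/2,$$

which is a contradiction. At least $T$ calls are needed.

*Choice of the parameters.* By (4.7), $L_0D^{p+1}/\varepsilon\le\kappa$ whenever

$$T\le T_0=c'(p)(\kappa k^p)^{2/(3p+1)},$$

for a suitable $c'(p)>0$. Take $k=\lfloor\ln\kappa/(8(3p+1))\rfloor$, so that $2000^k\le\kappa^{1/(3p+1)}$. Take the largest $q$ with $T\le T_0$. For large $\kappa$ we then have $T\ge T_0/2$, condition (4.3) holds, and $3T\le\kappa$. □

Theorems 1 and 3 establish the order (1.3).

Quasiconvexity cannot be dropped from Theorem 1. Take a set $\mathcal C$ of $e^{\Omega(d)}$ unit vectors in $\mathbb E^d$ whose pairwise inner products are at most $1/2$. Let $P$ be the unit ball and, for an unknown $c_*\in\mathcal C$, put

$$F(x)=\Bigl[\sum_{c\ne c_*}(\langle c,x\rangle-0.9)_+^{p+1},\ \sqrt d\,x,\ -\sqrt d\,x\Bigr].$$

Let $H(u)=0$ if $u\le[0,\sqrt d\,c,-\sqrt d\,c]$ for some $c\in\mathcal C$, and $H(u)=1$ otherwise. This $H$ is nondecreasing. The caps $\{x\in P:\langle c,x\rangle\ge0.9\}$ are disjoint, so Condition A holds with $L=(p+1)!$, and each call tests at most one candidate for $c_*$. For $\varepsilon<20^{-p-1}$, every $\varepsilon$-minimizer lies within $\varepsilon$ of $c_*$. The number of calls is thus exponential in $m=2d+1$, although $\kappa$ is fixed.

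Two questions remain. Theorem 3 concerns deterministic methods, and we have not determined whether randomization reduces the logarithmic factor. Also, Theorem 1 bounds calls and not arithmetic. After the first call, each further call needs only $O(\ln 2S)$ convex subproblems, but for a general $H$ the construction of the sets $C_j$ may take time exponential in $m$.
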